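# No Kernel Beats the Linear Kernel: A Sharp Lower Bound for Centered Kernel Ridge Regression with Large Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkhalil et al. showed that, when the dimension and the training size grow proportionally, fixed smooth inner-product kernels give centered kernel ridge regression (CKRR) the same minimum prediction risk as the linear kernel. Their proof linearizes the kernel matrix, which leaves open whether a kernel that cannot be linearized does better. We show that none does. For Gaussian data with a general covariance spectrum, a delocalized signal and an unknown orientation, the minimum of their risk formula is an asymptotic lower bound for every kernel and every regularization parameter. The kernel may depend on the dimension, and it need not be smooth, rotation invariant or positive definite. The bound is specific to kernel ridge regression: another rotation-equivariant linear smoother beats it by an arbitrarily large factor. The only property of the estimator used in the proof is the leave-one-out identity.

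## I. Introduction

The main design choice in kernel ridge regression (KRR) is the kernel. Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri [1] found that this choice can be irrelevant when the dimension $p$ is proportional to the training size $n$. For Gaussian inputs and a kernel $g(x^Tx'/p)$, with $g$ fixed and smooth and $g'(0)\ne0$, the limiting risk of CKRR depends on the kernel and the regularization through a single scalar. After tuning, all these kernels match the linear one. We ask whether any other kernel improves on this common optimum.

Earlier work does not settle the question.

- **Exact risk formulas** cover particular families. The linearization of El Karoui [2] treats smooth functions of inner products and norms [1], [3], [4]. Other formulas cover random projections [5] and kernels whose eigenfunctions satisfy concentration assumptions [6].
- **Approximation bounds** cover wider families. The polynomial barriers of [7]–[9] vanish for a linear target. So do bounds based on the dimension of the predictor's span [10], once $n\ge p$.
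- **Bayesian arguments** cover all estimators. They give the optimality of ridge regression for isotropic linear models [11], and they reduce random networks to linear models [12]. For a general covariance and signal, however, ridge regression is not Bayes optimal, so these arguments cannot reach its risk.

We prove that the optimum of [1] is a lower bound, with the exact constant, for all kernels. A kernel that knows the direction of the signal can of course do better, so we rotate the problem at random, as is customary [13]. For rotation-invariant kernels the rotation has no effect.

The proof never approximates the kernel matrix. It combines the leave-one-out lemma of Craven and Wahba [14], integration by parts on a compact group as in Pastur and Vasilchuk [15], and concentration by rank perturbation as in [16].

Section II recalls the estimator, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

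*Notations:* $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Limits are taken as $p,n\to\infty$, and $o_P(1)$ denotes convergence to zero in probability.

## II. Background on kernel ridge regression

Let $k:\mathbb R^p\times\mathbb R^p\to\mathbb R$, $K=\{k(x_i,x_j)\}_{i,j=1}^n$ and $\lambda\in\mathbb R$. The CKRR predictor is defined by
$$
(K+\lambda I)\alpha+\alpha_0\mathbf 1=y,\qquad \mathbf 1^T\alpha=0,\qquad
\hat f(x)=\alpha_0+\sum_{i=1}^n\alpha_ik(x,x_i). \tag{1}
$$
For a positive definite kernel and $\lambda>0$, these are the optimality conditions of KRR with an unpenalized offset. The predictor is linear in the labels, and we write $\hat f(x)=\sum_iw_i(x)y_i$. A superscript $(i)$ means that observation $i$ has been removed.

**Lemma 1** (Leave-one-out identity [14]). *If the systems defining $\hat f$ and $\hat f^{(i)}$ are nonsingular, then*
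$$
\hat f(x)=\hat f^{(i)}(x)+w_i(x)\big(y_i-\hat f^{(i)}(x_i)\big). \tag{2}
$$

*Proof.* If $y_i$ is replaced by $\hat f^{(i)}(x_i)$, the smaller solution extended by $\alpha_i=0$ solves (1). Linearity in $y_i$ gives (2). ∎

The identity also holds without the offset, and so do all our results.

## III. Main results

### A. Technical assumptions

Let $\Sigma=\operatorname{diag}(s_1,\dots,s_p)$. The data are
$$
x_i=U\Sigma^{1/2}z_i,\qquad y_i=F(z_i)+\sigma\xi_i .
$$
Here $U$ is Haar distributed on $O(p)$, $z_i\sim\mathcal N(0,I_p)$, $\xi_i\sim\mathcal N(0,1)$, and $F$ is a deterministic or random function. All are independent. The index $0$ denotes the test point, and the prediction risk is
$$
\mathcal R=\mathbb E_{z_0,\xi,F}\big(\hat f(x_0)-F(z_0)\big)^2 .
$$
For deterministic $F$, this is the risk studied in [1].

**Assumption 1** (Growth rate). The numbers $p/n$, $\sigma^2$ and $s_1,\dots,s_p$ lie in $[1/C_0,C_0]$ for a constant $C_0$.

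**Assumption 2** (Kernel function). The kernel is measurable. Almost surely, each $k(\cdot,x_i)$ is square integrable under the input law, and (1) is nonsingular at sample sizes $n$, $n-1$ and $n-2$.

Assumption 2 involves no uniform bound. The pair $(k,\lambda)$ may depend on $p,n,\Sigma,\sigma$ and the law of $F$. Nonsingularity is automatic for positive definite kernels with $\lambda>0$.

**Assumption 3** (Data generating function). There are a deterministic diagonal matrix $A$ with $\|A\|^2\le C_0/p$ and a number $b\in[0,C_0]$ such that
$$
\big\{\mathbb E_F[F(z_i)F(z_j)]-z_i^TA^2z_j\big\}_{i,j=0}^n\succeq(b-o_P(1))\,I .
$$

The matrix $A^2$ describes how the linear signal is spread over the eigenvectors, and $b$ is the energy of the nonlinear part. Section IV-A verifies the assumption for single-index targets.

### B. Limiting lower bound

Put $v=\sigma^2+b$. For $m\ge0$, define
$$
d(m)=\frac{m^2}{n}\operatorname{tr}\Sigma^2(I+m\Sigma)^{-2},\qquad
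\mathcal R^\infty(m)=\frac{v+\operatorname{tr}A^2(I+m\Sigma)^{-2}}{1-d(m)}-\sigma^2,
$$
and let
$$
\mathcal R^\star=\inf\{\mathcal R^\infty(m):\ m\ge0,\ d(m)<1\}.
$$
The function $\mathcal R^\infty$ is the limiting prediction risk of [1, Theorem 1], written in whitened coordinates.

**Theorem 1** (Lower bound for all kernels). *Under Assumptions 1 and 3, for every $\delta>0$,*
$$
\sup_{k,\lambda}\ \mathbb P\big(\mathcal R\le\mathcal R^\star-\delta\big)\to0,
$$
*where the supremum is over all pairs satisfying Assumption 2.*

For linear targets, no averaging over $F$ is needed.

**Theorem 2** (Fixed linear target). *Let Assumption 1 hold, and let $F(z)=\gamma^Tz$ with $\gamma$ deterministic and $\max_j\gamma_j^2\le C_0/p$. Then the conclusion of Theorem 1 holds with $A=\operatorname{diag}(\gamma)$ and $b=0$.*

**Remark 1** (Sharpness). The linear kernel $x^Tx'/p$ has limiting risk $\mathcal R^\infty(m)$ at
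$$
\lambda=\frac np\Big(\frac1m-\frac1n\operatorname{tr}\Sigma(I+m\Sigma)^{-1}\Big);
$$
see [1], [17], [18]. The constant $\mathcal R^\star$ therefore cannot be increased. When $p>n$, the optimal $\lambda$ may be negative [18].

**Remark 2.** If $k(x,x')$ is a function of $|x|$, $|x'|$ and $x^Tx'$, the law of $\mathcal R$ does not depend on $U$. Both theorems then hold for a fixed orientation. This covers inner-product and distance kernels with any dependence on $p$.

**Remark 3.** If every eigenvalue of $\Sigma$ has multiplicity proportional to $p$, every $\gamma$ of bounded norm satisfies the hypothesis of Theorem 2 in a suitable eigenbasis.

## IV. Examples

### A. Nonlinear targets

Let $F(z)=\varphi(\gamma^Tz)$, where $\varphi$ is a fixed Lipschitz function and $\gamma\sim\mathcal N(0,A_0^2)$. Assume that $A_0$ is diagonal, $\operatorname{tr}A_0^2=1$ and $\|A_0\|^2=O(1/p)$.

Put $r_i=|A_0z_i|$ and $\Gamma_{ij}=z_i^TA_0^2z_j/(r_ir_j)$. Let $\mu_l(r)$ be the orthonormal Hermite coefficients of $\varphi(r\,\cdot)$. Then
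$$
\mathbb E_F[F(z_i)F(z_j)]=\sum_{l\ge0}\mu_l(r_i)\mu_l(r_j)\Gamma_{ij}^l,\qquad \max_i|r_i-1|=o_P(1).
$$
By [2, Theorem 2.1], the matrix $\{(z_i^TA_0^2z_j)^2\}$ equals $I+(\operatorname{tr}A_0^4)\mathbf 1\mathbf 1^T$ up to $o_P(1)$ in operator norm. The Schur product theorem then gives $\{\Gamma_{ij}^l\}\succeq(1-o_P(1))I$ simultaneously for all $l\ge2$. Thus Assumption 3 holds with
$$
A=\mu_1(1)A_0,\qquad b=\sum_{l\ge2}\mu_l(1)^2 .
$$
These are the linear and nonlinear energies that enter the formula of [1].

### B. A linear smoother that beats every kernel

Let $p/n\to c\in(0,1/2)$ and $\sigma^2=n/p$. Let $\Sigma$ have $\lceil cp\rceil$ eigenvalues equal to $2$ and the rest equal to $1$. Take $F(z)=\gamma^Tz$, where $\gamma$ is a unit vector with equal entries supported on the first block. Then
$$
\mathcal R^\infty(m)\ge\frac1{(1+2m)^2}+\frac{m^2}{(1+m)^2}\ge\frac19 .
$$
By Theorem 2, every kernel has risk at least $1/9-o_P(1)$.

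Now let $X$ have rows $x_i^T$, put $\hat\Sigma=X^TX/n$, and consider the predictor
$$
x\mapsto x^T(\hat\Sigma-I)X^Ty/(2n).
$$
It is rotation equivariant, so we may take $U=I$. With probability tending to one, $\|\hat\Sigma-\Sigma\|\le C\sqrt c$ for an absolute constant $C$. Since $(\Sigma-I)\Sigma/2$ is the identity on the first block, the squared bias is $O(c)$. The variance is at most $Cp^{-1}\|\hat\Sigma-I\|_F^2=O(c)$.

The ratio of the two risks is therefore unbounded as $c\to0$. Spectral filters were known to beat ridge regression by large factors [19]. Theorem 2 extends this separation to every kernel.

### C. The role of the target assumption

Take $\Sigma=I$ and $F(z)=(|z|^2-p)/\sqrt{2p}$, which satisfies the moment and gradient conditions of [1]. Every affine predictor has risk at least $1$. The rotation-invariant kernel $F(x)F(x')$ with $\lambda=1$ has vanishing risk. The conditions of [1] alone therefore do not make the linear kernel optimal among all kernels.

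## V. Concluding Remarks

The minimum risk found in [1] for smooth inner-product kernels cannot be lowered by any kernel chosen without knowledge of the orientation. An improvement requires a kernel that adapts to the data or an estimator that violates (2). Our results assume a delocalized signal and a spectrum bounded away from zero, and they give no convergence rate.

## Appendix A: Proof of Theorem 1

We first derive an identity from the random orientation. We then fix $U$, regularize the residual, and bound it from below by projecting it onto a test vector.

Fix $\delta>0$ and put $\tau^\star=\mathcal R^\star+\sigma^2$, so that $v\le\tau^\star\le v+\operatorname{tr}A^2$. Until Step 6, assume that $\operatorname{tr}A^2\ge\delta/2$. Constants $C$ depend only on $C_0$ and $\delta$.

We write $z=z_0$ and regard the weights as functions of $z$. The symbols $\mathbb E_z$ and $\mathbb E_i$ denote integration over $z$ and $z_i$. Let $Z$ have rows $z_1^T,\dots,z_n^T$, and put $\kappa=1+\|Z\|/\sqrt p$. The events $\kappa>C$ and $|z|>2\sqrt p$ are exponentially rare. We discard them whenever the integrand is polynomially bounded in $p$, $\kappa$ and $|z|$.

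Work in $\mathbb R^p\oplus\mathbb R^n$, and let $e_1,\dots,e_n$ be the basis of the second summand. Define
$$
\ell=(1,-w(z)),\qquad r(z)=z-\sum_iw_i(z)z_i,\qquad \rho(z)=Ar(z)-\sqrt v\sum_iw_i(z)e_i .
$$
Lemma 1, applied to the vector labels $Az_i+\sqrt v\,e_i$, gives
$$
\rho(z)=\rho^{(i)}(z)-w_i(z)\rho_i,\qquad \rho_i:=\rho^{(i)}(z_i)+\sqrt v\,e_i . \tag{3}
$$

### Step 1: The rotation identity

For $\theta\in[0,1]$, let $G=(1-\theta)I+\theta\Sigma$ and
$$
S=\operatorname{tr}A^2G^{-2},\quad N=\frac1n\operatorname{tr}\Sigma^2G^{-2},\quad B=\frac{AG^{-2}}S,\quad \Lambda_1=\frac{\Sigma^2G^{-2}}{nN},\quad \Lambda_2=\Lambda_1\Sigma^{-1}.
$$
Then $\operatorname{tr}AB=\operatorname{tr}\Lambda_1=1$, $\|B\|\le C/\sqrt p$ and $\|\Lambda_l\|\le C/p$. Set
$$
\zeta_{1i}=\frac{e_i}{\sqrt v}-Bz_i,\qquad \zeta_{2i}=\Sigma Bz_i,\qquad V_i=\sum_{l=1}^2\Lambda_lz_i\zeta_{li}^T,\qquad V=\sum_{i=1}^nV_i .
$$
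We have $|\zeta_{li}|\le C\kappa$, $\|V\|\le C\kappa^2/\sqrt p$ and $\mathbb E_iV_i=0$. Finally, let
$$
Y_\theta(z)=1-\langle\rho(z),Bz\rangle+z^TV\rho(z).
$$

**Lemma 2.** *For Haar distributed $U$, $\ \sup_\theta|Y_\theta(z)|/|\ell|=o_P(1)$.*

*Proof.* Condition on $x_0,\dots,x_n$, which fixes $\ell$. Put $\bar x_i=U^Tx_i=\Sigma^{1/2}z_i$ and $\bar r=\sum_{i=0}^n\ell_i\bar x_i=\Sigma^{1/2}r$. The conditional density of $U$ is proportional to $\exp(-\frac12\sum_i\bar x_i^T\Sigma^{-1}\bar x_i)$.

For $j\ne k$, let $\partial_{jk}$ be the infinitesimal rotation with $\partial_{jk}\bar x_{ij}=\bar x_{ik}$ and $\partial_{jk}\bar x_{ik}=-\bar x_{ij}$. Invariance of Haar measure gives, for smooth $\Phi$,
$$
\mathbb E[\partial_{jk}\Phi+\Phi\,\mathsf s_{jk}]=0,\qquad \mathsf s_{jk}=(s_k^{-1}-s_j^{-1})\sum_{i=0}^n\bar x_{ij}\bar x_{ik}. \tag{4}
$$
Let $D=AB$ and $J=D\bar r\bar x_0^T\Lambda_2$. Direct differentiation shows that $Y^\circ:=\sum_{j\ne k}(\partial_{jk}J_{jk}+J_{jk}\mathsf s_{jk})$ equals
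$$
r^T\Lambda_1z-(\operatorname{tr}\Lambda_2)\,r^TD\Sigma z+\sum_{i=0}^n\big[(r^TD\Sigma z_i)(z_i^T\Lambda_2z)-(r^TDz_i)(z_i^T\Lambda_1z)\big].
$$
Taking $\Phi=J_{jk}Y^\circ/|\ell|^2$ in (4) and summing yields
$$
\mathbb E\frac{(Y^\circ)^2}{|\ell|^2}=-\mathbb E\sum_{j\ne k}\frac{J_{jk}\,\partial_{jk}Y^\circ}{|\ell|^2}.
$$
The operator $\sum J_{jk}\partial_{jk}$ differentiates in the direction $\dot{\bar x}_i=(J-J^T)\bar x_i$.

With $\kappa_0=\kappa+|z|/\sqrt p$, we have $\|J\|\le C\kappa_0^2|\ell|/p$. Each term of $Y^\circ$ is a matrix product containing two or four copies of the data matrix, normalized by $p$ or $p^2$ respectively. Its derivative is therefore at most $C\kappa_0^4|\ell|\|J\|$. Hence $\mathbb E[(Y^\circ)^2/|\ell|^2]\le C/p$.

Next,
$$
Y^\circ-Y_\theta=(z^T\Lambda_1z-1)(1-r^TDz)+(z^T\Lambda_2z-\operatorname{tr}\Lambda_2)\,r^TD\Sigma z=o_P(1)|\ell| .
$$
Finally, $Y_\theta/|\ell|$ is $C\kappa_0^4$-Lipschitz in $\theta$, so a finite grid gives uniformity. ∎

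If $\sigma^2\mathbb E_z|w|^2\le\mathcal R^\star$ and $\kappa\le C$, then $\mathbb E_z|\ell|^2$ and $\mathbb E_z|\rho|^2$ are bounded. By Lemma 2 and Cauchy–Schwarz, there is thus a deterministic sequence $\iota_p\to0$ such that
$$
\mathcal G=\Big\{\kappa\le C,\quad \mathbb E_z|\rho|^2\le C,\quad \mathbb E_z\min\big(1,\sup_\theta|Y_\theta|\big)\le\iota_p\Big\}
$$
satisfies
$$
\mathbb P\big(\{\sigma^2\mathbb E_z|w|^2\le\mathcal R^\star\}\setminus\mathcal G\big)\to0. \tag{5}
$$

### Step 2: Regularizing the residual

An arbitrary kernel may react strongly to a single observation. We control this by damping the large singular values of the residual. For $\varepsilon>0$, define
$$
M=p\,\mathbb E_z[\rho\rho^T],\qquad Q=(I+\varepsilon M)^{-1},\qquad \tilde\rho=Q\rho,\qquad t=v+\rho^TQ\rho .
$$
The matrix $M$ is finite by Assumption 2. The spectral theorem gives
$$
v+|\tilde\rho|^2\le t\le v+|\rho|^2,\qquad \mathbb E_z\langle\rho,Q^{1/2}u\rangle^2\le\frac{|u|^2}{\varepsilon p},\qquad \operatorname{tr}(I-Q)=\varepsilon p\,\mathbb E_z(t-v). \tag{6}
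$$

**Proposition 1.** *Let $U=U_p$ be deterministic, with $\mathbb P(\mathcal G)\ge\delta/2$. There is a subsequence along which the following holds. For every $\eta\in(0,1)$, there is an $\varepsilon>0$ such that*
$$
\mathbb E_z[1/t]\le1/\tau^\star+C\eta+o_P(1).
$$

We prove this in the rest of this step and in Steps 3–5, keeping $U$ fixed. All estimates are uniform in $\theta$. Terms $o(1)$ may depend on $\varepsilon$ and $\eta$, but $C$ does not.

Put
$$
\phi_1(z)=1-\langle\tilde\rho(z),Bz\rangle,\qquad \phi_2(z)=\langle\tilde\rho(z),\Sigma Bz\rangle .
$$
Then $\phi_l^2/t\le C(1+|z|^2/p)$.

**Lemma 3.** *(a) For each $i$, there are vectors $u,u'$ of norm at most $1$ and functions $h,h'$ with $\mathbb E_zh^2,\mathbb E_zh'^2\le1/(\varepsilon p)$ such that*
$$
\tilde\rho-\tilde\rho^{(i)}=hu-h'u',\qquad t-t^{(i)}=h^2-h'^2 .
$$
*The same holds for the removal of a second observation.*

*(b) If $H$ is one of $t$, $1/t$, $\phi_l/t$ and $\phi_l\phi_{l'}/t$, then $\mathbb E_z|H-H^{(i)}|\le C_\varepsilon/p$ and $\operatorname{var}(\mathbb E_zH)\le C_\varepsilon/p$.*

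*(c) We have $\mathbb Et\le C+o(1)$.*

*Proof.* (a) By (3), the functionals $\langle\rho(z),\cdot\rangle$ and $\langle\rho^{(i)}(z),\cdot\rangle$ agree on the hyperplane $\rho_i^\perp$. So do the inner products defined by $I+\varepsilon M$ and $I+\varepsilon M^{(i)}$. Choose a common orthonormal basis of the hyperplane. Complete it by $u$ for the first inner product and by $u'$ for the second.

Each of $Q$ and $Q^{(i)}$ is the sum of the outer products of its basis vectors. The identities follow with $h=\langle\rho,u\rangle$ and $h'=\langle\rho^{(i)},u'\rangle$. The bounds follow from $|u|^2+\varepsilon p\,\mathbb E_zh^2=1$ and its analogue for $u'$.

(b) Part (a) and Cauchy–Schwarz give
$$
\mathbb E_z|t-t^{(i)}|+\mathbb E_z|\phi_l-\phi_l^{(i)}|\le C_\varepsilon/p .
$$
For $|z|\le2\sqrt p$, the triple $(\phi_1,\phi_2,t)$ lies in the convex set $\{t\ge v,\ |\phi_l|\le C\sqrt t\}$, on which $H$ is Lipschitz. This proves the first bound. The second follows from the Efron–Stein inequality.

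(c) The variable $\mathbb E_zt$ concentrates by (b), and it is bounded on $\mathcal G$, which has probability at least $\delta/2$. ∎

Pass to a subsequence along which $\bar t(\varepsilon)=\lim\mathbb Et$ exists for every $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, and use only these values of $\varepsilon$. As $\varepsilon\downarrow0$, the limits increase to some $\bar t(0)\le C$. Put $\Delta(\varepsilon)=\bar t(0)-\bar t(\varepsilon)$.

Let $Q'$, $\tilde\rho'$ and $t'$ correspond to a level $\varepsilon'<\varepsilon$. Since $0\preceq Q'-Q\preceq I$,
$$
\mathbb E|\tilde\rho'-\tilde\rho|^2\le\mathbb E(t'-t)\le\Delta(\varepsilon)+o(1). \tag{7}
$$

### Step 3: The test matrix

For an exchangeable family of vectors $\pi_{li}$ with $|\pi_{li}|\le C|\zeta_{li}|$, define
$$
\mathcal S[\pi]=\sum_{l=1}^2\sum_{i=1}^n\Lambda_l\big(z_i\pi_{li}^T-\mathbb E_i[z_i\pi_{li}^T]\big).
$$
We bound the first part using $\|Z\|\le\kappa\sqrt p$, and the second using Bessel's inequality $\|\mathbb E_i[z_i\pi^T]\|_F^2\le\mathbb E_i|\pi|^2$. This gives
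$$
\mathbb E\|\mathcal S[\pi]\|_F^2\le C\sum_l\mathbb E|\pi_{l1}|^2+o(1). \tag{8}
$$
Note that $V=\mathcal S[\zeta]$. Since $Q^{(i)}e_i=e_i$, we also have
$$
\rho_i^TQ^{(i)}\rho_i=t^{(i)}(z_i),\qquad \rho_i^TQ^{(i)}\zeta_{li}=\phi_l^{(i)}(z_i).
$$
Define
$$
a_i=\frac{Q^{(i)}\rho_i}{\sqrt{t^{(i)}(z_i)}},\qquad \psi_{li}=\langle a_i,\zeta_{li}\rangle a_i,\qquad \Psi=\mathcal S[\psi].
$$
Then $|a_i|\le1$. We use the weighted norm $\|\phi\|_t^2=\mathbb E[\phi^2/t]$.

**Lemma 4.** *We have $\mathbb E\|\Psi\Psi^T\|_F^2\le C_\varepsilon/p$, and hence $\mathbb E\|\Psi\|_F^4\le C_\varepsilon$. Moreover,*
$$
\mathbb E\|\Psi\|_F^2\le n\sum_{j=1}^p(\Lambda_1)_{jj}^2\,\|\phi_1+\phi_2/s_j\|_t^2+o(1). \tag{9}
$$

*Proof.* Let $a_1^{(2)}$ and $\psi_{l1}^{(2)}$ be built without observation $2$. Lemma 3(a) gives $|a_1-a_1^{(2)}|\le C(|h(z_1)|+|h'(z_1)|)$, where the functions $h,h'$ do not depend on $z_1$. Thus
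$$
\mathbb E|a_1-a_1^{(2)}|^2+\mathbb E|\psi_{l1}-\psi_{l1}^{(2)}|^2\le C_\varepsilon/p. \tag{10}
$$
Integration over $z_1$ and (6) give $\mathbb E\langle a_1^{(2)},a_2^{(1)}\rangle^2\le C_\varepsilon/p$. By (10), the same bound holds for $\mathbb E\langle a_1,a_2\rangle^2$.

The matrix $\mathbf a$ with rows $a_i^T$ therefore satisfies $\mathbb E\|\mathbf a\|_4^4\le C_\varepsilon n$, where $\|H\|_4^4=\|HH^T\|_F^2$ defines the Schatten norm. The uncentered part of $\Psi$ has Schatten norm at most $C\kappa^2p^{-1/2}\|\mathbf a\|_4$.

For the centering part, $\mathbb E_i[z_i\psi_{li}^T]$ has Frobenius norm at most $C$. By (6), its restriction to $e_i^\perp$ has operator norm at most $C_\varepsilon p^{-1/2}$, and hence Schatten norm at most $C_\varepsilon p^{-1/4}$. Multiplying by $\Lambda_l$ and summing over $i$ preserves this bound. The omitted columns $e_i$ contribute squared Frobenius norm at most $Cn/p^2$. This proves the first claim.

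For (9), put $T_i=\sum_l\Lambda_lz_i\psi_{li}^T$ and $\bar T_i=T_i-\mathbb E_iT_i$. The diagonal terms of $\mathbb E\|\sum_i\bar T_i\|_F^2$ contribute at most
$$
n\,\mathbb E\frac{\big|\sum_l\phi_l^{(1)}(z_1)\Lambda_lz_1\big|^2}{t^{(1)}(z_1)} .
$$
Each form $nz_1^T\Lambda_l\Lambda_{l'}z_1$ has variance $O(1/p)$. By Lemma 3(b), the display therefore equals the right side of (9).

For the off-diagonal terms, centering gives
$$
\mathbb E\langle\bar T_1,\bar T_2\rangle=\mathbb E\langle\bar T_1-\bar T_1^{(2)},\,\bar T_2-\bar T_2^{(1)}\rangle .
$$
By (10), $T_1-T_1^{(2)}$ has root mean square Frobenius norm $O_\varepsilon(p^{-1})$. By Bessel's inequality, the corresponding norm of its $\mathbb E_1$-mean is $O_\varepsilon(p^{-3/2})$. We may thus remove the bars on the right at a cost $O_\varepsilon(p^{-5/2})$. The remaining terms are
$$
(z_1^T\Lambda_l\Lambda_{l'}z_2)\,\big\langle\psi_{l1}-\psi_{l1}^{(2)},\,\psi_{l'2}-\psi_{l'2}^{(1)}\big\rangle .
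$$
The first factor is at most $p^{-5/4}$ in absolute value, outside an event of probability smaller than any power of $p$. By (10), the expectation is $O_\varepsilon(p^{-9/4})$. The sum over all pairs tends to zero. ∎

### Step 4: Correlation with the residual

**Lemma 5.** *We have*
$$
\Big|\,\mathbb E\Big[\frac{\phi_1}{t}\,z^T\Psi\tilde\rho\Big]+\|\phi_1\|_t^2\,\Big|\le C\sqrt\varepsilon+C\sqrt{\Delta(\varepsilon)}+o(1).
$$

*Proof.* We may replace $\phi_1/t$ by $g=(\phi_1/t)\mathbf 1\{|z|\le2\sqrt p\}$, which satisfies $|g|\le C$.

*The statement with $V$ in place of $\Psi$.* Let $\tilde Y=\phi_1+z^TV\tilde\rho$. On $\mathcal G$, (6) gives
$$
\mathbb E_z|Y_\theta-\tilde Y|\le(\|V\|+\|B\|)\,\|I-Q\|_F\,(\mathbb E_z|\rho|^2)^{1/2}\le C\sqrt\varepsilon .
$$
Hence $\mathbb E_z\min(1,|\tilde Y|)\le C\sqrt\varepsilon+\iota_p$ on $\mathcal G$.

The function $\tilde Y^{(i)}=\phi_1^{(i)}+z^T(V-V_i)\tilde\rho^{(i)}$ does not depend on $z_i$. Lemma 3(a) and (6) give $\mathbb E_z|\tilde Y-\tilde Y^{(i)}|\le C_\varepsilon\kappa^2/p$. By Efron–Stein, $\mathbb E_z\min(1,|\tilde Y|)$ concentrates, so its mean is at most $C\sqrt\varepsilon+o(1)$. Since $|g\tilde Y|\le C\kappa^2\min(1,|\tilde Y|)$, we obtain
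$$
\big|\mathbb E[g\,z^TV\tilde\rho]+\|\phi_1\|_t^2\big|\le C\sqrt\varepsilon+o(1).
$$

*Reduction to vectors orthogonal to $\rho_i$.* Write
$$
\zeta_{li}-\psi_{li}=(I-Q^{(i)})\zeta_{li}+\omega_{li},\qquad \omega_{li}=Q^{(i)}\zeta_{li}-\psi_{li}.
$$
By (6) and Lemma 3, $\mathbb E|(I-Q^{(i)})\zeta_{li}|^2\le C\varepsilon+o(1)$. By (8), this part contributes at most $C\sqrt\varepsilon+o(1)$ to $\mathbb E[g\,z^T(V-\Psi)\tilde\rho]$. In view of (7) and (8), it suffices to prove
$$
\big|\mathbb E[g\,z^T\mathcal S[\omega]\tilde\rho']\big|\le C\sqrt{\varepsilon'/\varepsilon}+o(1) \tag{11}
$$
for every fixed $\varepsilon'<\varepsilon$, and then let $\varepsilon'\to0$.

Fix $l$ and omit it. Let $R$ be the operator $u\mapsto\langle\rho(\cdot),u\rangle$, with values in $L^2=L^2(\mathcal N(0,I_p))$. By construction, $\omega_i=(Q^{(i)})^{1/2}u$, where $u$ is the component of $(Q^{(i)})^{1/2}\zeta_i$ orthogonal to $(Q^{(i)})^{1/2}\rho_i$. In particular, $\omega_i\perp\rho_i$. Equations (3) and (6) now give
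$$
R\omega_i=R^{(i)}\omega_i,\qquad \|R\omega_i\|_{L^2}\le|\zeta_i|/\sqrt{\varepsilon p}. \tag{12}
$$

*Proof of (11).* Put $P=(I+\varepsilon'pRR^*)^{-1}$. Then $RQ'=PR$, and the Hilbert–Schmidt norm satisfies $\|I-P\|_{\rm HS}^2\le\varepsilon'p\,\mathbb E_zt'$. Let
$$
\chi_i(z)=n\,g(z)z^T\Lambda z_i,\qquad \chi_i^-(z)=n\,g^{(i)}(z)z^T\Lambda z_i,\qquad H=n\Lambda\,\mathbb E_1[z_1\omega_1^T].
$$
By exchangeability, the quantity to bound is
$$
\mathbb E\langle\chi_1,PR\omega_1\rangle-\mathbb E[g\,z^TH\tilde\rho']. \tag{13}
$$
We make three replacements in the first term.

1. Replace $P$ by $I$. The map $c\mapsto\sum_ic_i\chi_i$ has norm at most $C\kappa\sqrt p$, so
$$
\frac1n\sum_i\|(I-P)\chi_i\|_{L^2}^2\le C\kappa^2\varepsilon'p\,\mathbb E_zt' .
$$
By (12) and Lemma 3(c), the error is at most $C\sqrt{\varepsilon'/\varepsilon}+o(1)$.

2. Replace $\chi_1$ by $\chi_1^-$. The bounded variable $g-g^{(1)}$ tends to zero in probability by Lemma 3(b), and $nz^T\Lambda z_1/\sqrt p$ has bounded fourth moment. Hence $\mathbb E\|\chi_1-\chi_1^-\|_{L^2}^2=o(p)$. By (12), the error is $o(1)$.

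3. Replace $R\omega_1=R^{(1)}\omega_1$ by $P^{(1)}R^{(1)}\omega_1$. Integration over $z_1$ gives
$$
\mathbb E_1\|(I-P^{(1)})\chi_1^-\|_{L^2}^2\le C\|I-P^{(1)}\|_{\rm HS}^2 .
$$
The error is again at most $C\sqrt{\varepsilon'/\varepsilon}+o(1)$.

After these replacements, integrating over $z_1$ turns the first term of (13) into $\mathbb E[g^{(1)}z^TH\tilde\rho'^{(1)}]$. Bessel's inequality gives $\|H\|_F\le C$, so $|H^Tz|$ has bounded fourth moment. By Lemma 3, $\tilde\rho'$ is bounded in mean square, $\tilde\rho'-\tilde\rho'^{(1)}\to0$ in mean square, and $\mathbb E|g-g^{(1)}|^4\to0$. Hölder's inequality shows that the two terms now differ by $o(1)$. This proves (11). ∎

### Step 5: Proof of Proposition 1

Let $q=\mathbb E[1/t]\le1/v$. The norms $\|\phi_l\|_t$ are continuous in $\theta$. By the intermediate value theorem, there is a deterministic $\theta\in[0,1]$ with
$$
(1-\theta)\|\phi_1\|_t=\theta(\|\phi_2\|_t+\eta).
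$$
Put $W=\|\phi_1\|_t+\|\phi_2\|_t+\eta\ge\eta$. Then
$$
\|\phi_1\|_t=\theta W,\qquad \|\phi_2\|_t+\eta=(1-\theta)W. \tag{14}
$$
We use two test vectors, one for the bias and one for the variance:
$$
L_1(z)=(1-\theta)Bz+\frac{\theta\sqrt q\,\phi_2(z)}{\|\phi_2\|_t+\eta}\,\Sigma Bz,\qquad L_2(z)=-\frac{\phi_1(z)}{W^2}\,\Psi^Tz .
$$

*Evaluation of the bias term.* Cauchy–Schwarz and (14) give
$$
\mathbb E\frac{\langle\tilde\rho,L_1\rangle}t\ge(1-\theta)(q-\sqrt q\,\|\phi_1\|_t)+\theta\sqrt q\,(\|\phi_2\|_t-\eta)\ge(1-\theta)q-C\eta .
$$
Replace the quadratic forms in $z$ by their traces, and use the triangle inequality for $\|\cdot\|_t$. This gives
$$
\mathbb E\frac{|L_1|^2}t\le q\operatorname{tr}B^2G^2+o(1)=\frac qS+o(1).
$$

*Evaluation of the variance term.* Choose $\varepsilon$ so small that $\sqrt\varepsilon+\sqrt{\Delta(\varepsilon)}\le\eta^3$. This choice does not depend on $\theta$. Lemma 5 gives
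$$
\mathbb E\frac{\langle\tilde\rho,L_2\rangle}t\ge\theta^2-C\eta-o(1).
$$
By (14), $\|\phi_1+\phi_2/s_j\|_t\le WG_{jj}/s_j$. Hence (9) gives $\mathbb E\|\Psi\|_F^2\le W^2/N+o(1)$.

Given the training inputs, $|\Psi^Tz|^2$ has mean $\|\Psi\|_F^2$ and variance $2\|\Psi\Psi^T\|_F^2$. Also, $\mathbb E_z[\phi_1^2/t]$ concentrates. Lemmas 3(b) and 4 therefore yield
$$
\mathbb E\frac{|L_2|^2}t=\frac{\|\phi_1\|_t^2\,\mathbb E\|\Psi\|_F^2}{W^4}+o(1)\le\frac{\theta^2}N+o(1).
$$

*Evaluation of the cross term.* The variable $\langle L_1,L_2\rangle/t$ is a linear combination of $(\phi_1/t)\,z^T\Psi Bz$ and $(\phi_1\phi_2/t)\,z^T\Psi\Sigma Bz$, with coefficients bounded in terms of $\eta$. Each quadratic form has conditional variance at most $C\|\Psi\|_F^2/p$, so it may be replaced by its trace. The traces have bounded second moments, and they have mean zero because $\mathbb E\Psi=0$. The $z$-averages of the prefactors concentrate by Lemma 3(b). Thus $\mathbb E[\langle L_1,L_2\rangle/t]=o(1)$.

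*Conclusion.* Let $L=(1-\theta)SL_1+NL_2$. By (6), $t\ge v+2\langle\tilde\rho,L\rangle-|L|^2$. Dividing by $t$ and taking expectations gives
$$
1\ge q\big(v+(1-\theta)^2S\big)+\theta^2N-C\eta-o(1). \tag{15}
$$
For $m=\theta/(1-\theta)$, we have $(1-\theta)^2S=\operatorname{tr}A^2(I+m\Sigma)^{-2}$ and $\theta^2N=d(m)$. The definition of $\tau^\star$ gives
$$
1-\theta^2N\le\big(v+(1-\theta)^2S\big)/\tau^\star .
$$
This inequality is trivial when $d(m)\ge1$, and it extends to $\theta=1$ by continuity. Together with (15), it gives $q\le1/\tau^\star+C\eta+o(1)$. Since $\mathbb E_z[1/t]=q+o_P(1)$, Proposition 1 follows. ∎

### Step 6: Return to the prediction risk

By Assumption 3, there is an event $\mathcal E$, determined by $z_0,\dots,z_n$ and of probability tending to one, on which
$$
\sigma^2+\mathbb E_{F,\xi}\big(\hat f(x_0)-F(z)\big)^2\ge|Ar|^2+(v-o(1))|\ell|^2\ge(1-o(1))\,t .
$$
Cauchy–Schwarz gives $\mathbb E_z[t\mathbf 1_{\mathcal E}]\ge\mathbb P_z(\mathcal E)^2/\mathbb E_z[1/t]$. For every $U$ and $\varepsilon$, it follows that
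$$
\mathcal R+\sigma^2\ge\frac{1-o_P(1)}{\mathbb E_z[1/t]} . \tag{16}
$$

Suppose that the theorem fails. After decreasing $\delta$, there is a sequence of pairs $(k,\lambda)$ with $\mathbb P(\mathcal R\le\mathcal R^\star-\delta)\ge\delta$. If $\operatorname{tr}A^2<\delta/2$ along a subsequence, this contradicts (16), since $t\ge v$ and $\tau^\star\le v+\delta/2$.

Otherwise, use $\mathcal R\ge\sigma^2\mathbb E_z|w|^2$, (5) and Fubini's theorem to choose deterministic matrices $U_p$ with
$$
\mathbb P\big(\{\mathcal R\le\mathcal R^\star-\delta\}\cap\mathcal G\ \big|\ U=U_p\big)\ge\delta/2 .
$$
For these matrices, Proposition 1 and (16) give $\mathcal R\ge\mathcal R^\star-C\eta-o_P(1)$ along a subsequence. A small enough $\eta$ gives a contradiction. ∎

## Appendix B: Proof of Theorem 2

Let $\varsigma$ be an independent vector of $p$ uniform signs. The change $(U,z_i)\mapsto(U\operatorname{diag}(\varsigma),\operatorname{diag}(\varsigma)z_i)$ preserves both the inputs $x_i$ and the joint law. Since $v=\sigma^2$, the risk therefore has the same law as
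$$
\mathcal R_\varsigma=\mathbb E_z(\varsigma^TAr)^2+\sigma^2\mathbb E_z|w|^2=\frac1p\Big(\varsigma^TM\varsigma+\sum_ie_i^TMe_i\Big).
$$
We have $M\succeq MQ$ and $\|MQ\|\le1/\varepsilon$. Given $U$ and the inputs, the variance of $\varsigma^TMQ\varsigma/p$ is at most $2/(\varepsilon^2p)$. Hence, for each fixed $\varepsilon$ and uniformly in $U$,
$$
\mathcal R_\varsigma+\sigma^2\ge v+\frac1p\operatorname{tr}MQ-o_P(1)=\mathbb E_zt-o_P(1)\ge\frac1{\mathbb E_z[1/t]}-o_P(1).
$$
This replaces (16). Since also $\mathcal R_\varsigma\ge\sigma^2\mathbb E_z|w|^2$, the contradiction in Step 6 applies unchanged. ∎
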